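# The Fan-in Needed to Approximate Functionals by Neural Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen proved that a continuous functional on a compact set $U\subset C[a,b]$ is a uniform limit of networks $\sum_i c_i\,\sigma(\sum_j\xi_{i,j}u(x_j)+\theta_i)$. In their networks every neuron reads every sample. We ask how far the fan-in, the number of samples read by one neuron, can be reduced when the numbers of neurons and samples are unrestricted. If $U$ has metric entropy $O(\epsilon^{-p})$ with $p\ge1$, then fan-in $\epsilon^{-p(p+1)-o(1)}$ gives error $\epsilon$ for every 1-Lipschitz functional, although the whole network may need $2^{c\epsilon^{-p}}$ samples. We construct sets on which the exponent $p(p+1)$ cannot be lowered, even for the functional $\|u\|$. For $p<1$ we place the worst-case exponent between $p(p+1)$ and $2p$. We also show that a bound on the fat-shattering dimension of $U$ at every scale limits the fan-in only if that bound stays finite as the scale tends to zero.

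**Key words:** Approximation of functionals, neural networks, fan-in, metric entropy, fat-shattering dimension, lower bounds.

## 1 Introduction

In 1989 Cybenko [2] proved that one hidden layer of continuous sigmoidal neurons approximates any continuous function on a cube. Chen, Chen and Liu [3] replaced continuity of the sigmoid by boundedness. In 1993 Chen and Chen [1] passed to infinite dimensions. They showed that a continuous functional on a compact set $U\subset C[a,b]$ can be approximated uniformly by

$$\sum_{i=1}^N c_i\,\sigma\Big(\sum_{j=0}^m\xi_{i,j}\,u(x_j)+\theta_i\Big).\tag{1}$$

Later work has counted the resources that such approximations use. Mhaskar and Hahm [4], Lanthaler and Stuart [5], and Liu and Shen [6] estimate the number of parameters. Guss and Salakhutdinov [7] bound the number of samples by means of moduli of continuity. Krylov and Penkin [8], working in Hilbert space, bound the number of linear measurements by a covering number of the input set, that is, by the exponential of its entropy. For general compact sets, exponentially many samples are indeed necessary in (1); see Remark 1.

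These results leave open how many samples a *single neuron* must read. This is the analogue of the order of a perceptron, introduced by Minsky and Papert [9]. For Boolean inputs it is the approximate degree [10], and it is dual to bounded indistinguishability [12]. Smolensky [13] and Gurvits [14] showed that every function on a set $U\subset\{0,1\}^n$ is a polynomial of degree at most the VC dimension of $U$, and hence at most $\log_2|U|$. The natural counterparts of these two quantities for real signals are the fat-shattering dimension [15] and the metric entropy. *Does either of them bound the fan-in in (1)?*

We show that entropy gives a polynomial bound, but not the linear one that the Boolean case suggests. If the entropy is $H(\epsilon)=\epsilon^{-p}$ with $p\geq1$, the worst-case fan-in is

$$H\big(\epsilon/H(\epsilon)\big)=\epsilon^{-p(p+1)}\tag{2}$$

up to a factor $\epsilon^{o(1)}$. To our knowledge, the only earlier bound for general compact sets was the exponential one given by the total number of samples. The fat-shattering dimension gives no bound at all unless it is bounded uniformly in the scale. A related failure of Boolean intuition, for Sauer's lemma on partial concept classes, was found in [16].

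Section 2 states and proves these results. Section 3 applies them to outputs of dynamical systems with deterministic or random inputs.

## 2 Approximation with Restricted Fan-in

Throughout, $\|\cdot\|$ is the maximum norm and $U$ is a nonempty compact subset of $C[a,b]$. The function $\sigma$ is bounded and Borel, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The *entropy* $H(U,\delta)$ is the binary logarithm of the least number of closed balls of radius $\delta$ in $C[a,b]$ that cover $U$. The norm of a signed measure is its total variation.

A network (1) has *fan-in at most $k$* if, for each $i$, at most $k$ of the weights $\xi_{i,j}$ are nonzero. Let $E_k(f,U)$ be the infimum of the uniform errors with which such networks approximate $f$ on $U$. The numbers $N$ and $m$, the points and the coefficients are all free. Put

$$k(U,\epsilon)=\min\{k\geq1:\ E_k(f,U)\le\epsilon\ \text{ for every 1-Lipschitz } f:U\to\mathbf R\}.$$

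Points $x_1,\dots,x_d$ are *$\gamma$-shattered* by $U$ if there are numbers $t_1,\dots,t_d$ such that, for each choice of signs $s_i=\pm1$, some $u\in U$ satisfies $s_i(u(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $d$ is the fat-shattering dimension $\mathrm{fat}_\gamma(U)$.

### 2.1 Main Results

**Theorem 1** *Let $p>0$ and $A\geq 1$, and assume $H(U,\delta)\le A\delta^{-p}$ for $0<\delta\le1$. Put $p^*=p(p+1)$ if $p\ge1$, and $p^*=2p$ if $p<1$. Then for every $\eta>0$,*

$$k(U,\epsilon)\le C(A,p,\eta)\,\epsilon^{-p^*-\eta},\qquad0<\epsilon\le1.\tag{3}$$

**Theorem 2** *For every $p>0$ there are a compact set $U$ with $H(U,\delta)=O(\delta^{-p})$ and a constant $c>0$ with the following property. For all small $\epsilon$, every network (1) that approximates $f(u)=\|u\|$ within $\epsilon$ on $U$ has fan-in at least*

$$c\,\epsilon^{-p(p+1)}\,(\log(1/\epsilon))^{-p-1}.\tag{4}$$

*If $p\ge2$, the closed convex hull of $U$ has entropy $O(\delta^{-p}(\log(1/\delta))^{p+2})$.*

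The next theorem describes what follows from the entropy at one scale alone.

**Theorem 3** *Fix an integer $K\ge2$ and $\delta>0$. There are constants $c_K,C_K>0$, depending only on $K$, such that:*

(a) *If $H(U,\delta)\le H$ and $H\ge1$, then $k(U,12K\delta)\le C_KH^2\,2^{H/K}$.*

(b) *For all large $H$, some finite set $U$ has $H(U,\delta)\le H$ and $k(U,12K\delta)\ge c_K2^{H/(96K)}$.*

**Theorem 4** (a) *Let $d\geq1$. If $\mathrm{fat}_\gamma(U)\le d$ for all $\gamma>0$, then $E_d(f,U)=0$ for every continuous $f$.*

(b) *Let $D:(0,\infty)\to[1,\infty)$ be nonincreasing and unbounded. For every $k$ there is a finite set $U$ of functions with values in $[0,1]$ such that $\mathrm{fat}_\gamma(U)\le D(\gamma)$ for all $\gamma>0$, and $E_k(\|\cdot\|,U)>1/4$.*

### 2.2 Remarks

**Remark 1:** No polynomial bound holds for the total number of samples. For each $n\geq1$ take $2^{\lceil2^{np}\rceil}$ tent functions of height $2^{-n}$ with disjoint supports. Let $U$ consist of all these functions and $0$. Then $H(U,\delta)=O(\delta^{-p})$. A network that approximates $\|u\|$ with error less than $2^{-n-1}$ must sample every tent of height $2^{-n}$.

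**Remark 2:** A Hölder ball of order $1/p\le 1$ has entropy of order $\epsilon^{-p}$, and $O(\epsilon^{-p})$ equally spaced samples suffice for it. Theorem 2 shows that entropy alone does not guarantee this. Theorems 1 and 2 determine the worst-case exponent for $p\ge1$. For $p>2$ it is the same among convex sets, as one sees by applying Theorem 2 with exponents slightly below $p$. For $p<1$ our bounds do not meet.

**Remark 3:** We do not bound the number of neurons, and we make no claim about the local averages used in [1] for $L^p$. Theorem 4(a) is the argument of [13, 14] carried over to real signals, and is included for contrast with part (b).

### 2.3 Proofs of Main Results

The upper bounds are obtained in three steps.

*Step 1:* Replace networks by sums of Borel functions of $k$ samples.

*Step 2:* Cut $U$ into small pieces by a decision tree whose thresholds may be moved slightly. The indicator of a piece is a product of possibly exponentially many threshold functions.

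*Step 3:* Move the thresholds at random, so that on $U$ each such product equals a sum of much shorter products. Repeat at finer and finer scales.

For the lower bounds we find a signed measure that raises the maximum of a signal by $1/L$ without being detected by $k$ samples. We apply it $L$ times and then thin out its support.

Say that a function has *order at most $k$* if it is a finite sum of terms $\varphi(u(x_1),\dots,u(x_k))$ with $\varphi$ bounded and Borel. The points may differ from term to term.

**Lemma 1** *Let $f$ be continuous on $U$. Then $E_k(f,U)$ equals the uniform distance from $f$ to the functions of order at most $k$. It also equals the maximum of $\int f\,d\mu$ over signed measures $\mu$ on $U$ of norm at most $1$ whose $k$-point marginals all vanish.*

**Proof.** Let $e_0$ be the distance in question, and let $e_1\geq e_0$ be the distance when each $\varphi$ is required to be continuous. A network of fan-in at most $k$ has order at most $k$, so $e_0\le E_k(f,U)$. By [3], sums $\sum c_i\sigma(\xi_i\cdot y+\theta_i)$ approximate every continuous function uniformly on compact subsets of $\mathbf R^k$. Hence $E_k(f,U)\le e_1$.

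By the Hahn–Banach and Riesz theorems, $e_1$ is the stated maximum. A measure with vanishing $k$-point marginals also annihilates the Borel terms, so $e_1\le e_0$. □

A *test* is a function $h(u)=\pm u(x)-t$ on $C[a,b]$. Given finitely many tests $h_i$, $i\in I$, and *shifts* $\tau_i$, write

$$z_i(u)=\mathbf 1[h_i(u)+\tau_i>0],\qquad B_F=\prod_{i\in F}(1-z_i)\quad(F\subset I).$$

The next lemma is a form of the halving algorithm [17].

**Lemma 2** *Let $H\geq H(U,\rho)$. There is a binary tree with a test $h_i$ at each internal node $i$ such that:*

(i) *each path from the root has at most $2^H-1$ edges, at most $H$ of them labelled $1$, and there are at most $2^{H^2}$ leaves;*

(ii) *for any shifts $\tau_i\in[0,\rho]$, if each $u\in U$ follows the edges labelled $z_i(u)$, then the inputs reaching any one leaf form a set of diameter at most $8\rho$.*

**Proof.** Cover $U$ by at most $2^H$ balls of radius $\rho$, and assign to each $u$ the centre $v(u)$ of a ball containing it. Each node will carry a nonempty set $V$ of centres that contains $v(u)$ whenever $u$ reaches the node. The root carries all centres. A node with $\operatorname{diam}V\le6\rho$ is a leaf, which gives (ii).

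At any other node, choose $x$ at which two members of $V$ differ by more than $6\rho$. Let $t$ be a median of the values $v(x)$, $v\in V$. There are $v^*\in V$ and a sign $s$ with $s(v^*(x)-t)>3\rho$. Use the test $h(u)=s(u(x)-t)-2\rho$.

If the outcome is $1$, then $s(u(x)-t)>\rho$. So the 1-child may carry $\{v\in V:s(v(x)-t)>0\}$, which has at most $|V|/2$ elements. If the outcome is $0$, then $s(u(x)-t)\le2\rho$. So the 0-child may carry $V\setminus\{v^*\}$. The bounds on paths follow. A leaf is determined by the positions of the 1-edges on its path, so there are at most $(2^H)^H$ leaves. □

**Lemma 3** *Let $V$ be a finite set, let $H\geq0$, and let $\mathcal A$ be a list of at most $2^H$ subsets of $V$, each of size at most $s$. There is an identity*

$$B_V=\sum_{n}\pm\,B_{V_n}\prod_{i\in S_n}z_i,\tag{5}$$

*valid for every $z\in\{0,1\}^V$ whose support lies in a member of $\mathcal A$. Here $S_n,V_n\subset V$, $|S_n|\le H$, $|V_n|\le2s$, and there are at most $(|V|+1)^H$ terms.*

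**Proof.** We show by induction on $|V|$ that there is such an identity with distinct sets $S_n$. This implies the bound on the number of terms.

If $\mathcal A$ is empty, take the empty sum. If every element of $V$ lies in more than half of the members of $\mathcal A$, then $|V|\le2s$ and one term suffices. Otherwise choose $i$ lying in at most half of the members, and write

$$B_V=B_{V\setminus i}-z_iB_{V\setminus i}.$$

Expand the first term using all members of $\mathcal A$, with $i$ deleted. The second term vanishes unless $z_i=1$. We may therefore expand it using only the members that contain $i$, again with $i$ deleted. There are at most $2^{H-1}$ of these. □

The following lemma is the main step. Nested random sampling goes back to [18], and exponentially distributed shifts are used for graph decomposition in [19]. Here they produce exact identities that survive later, smaller changes of the thresholds.

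**Lemma 4** *Let $K\ge2$ be an integer, $H\geq H(U,\delta)$ and $T,\lambda>0$. Let $h_i$, $i\in I$, be tests, and let $\mathcal F$ be a family of at most $2^T$ subsets of $I$, each of size at most $2^\lambda$. Put*

$$T'=T+KH(\lambda+1),\qquad\lambda'=\lambda/K+\log_2\big(2K(T+H+K+2)\big).\tag{6}$$

*There are numbers $g_i\in\{0,\dots,K-1\}$ and a family $\mathcal F'$ of at most $2^{T'}$ subsets of $I$, each of size at most $2^{\lambda'}$, with the following property. Whenever*

$$3\delta g_i\le\tau_i\le3\delta g_i+\delta\qquad(i\in I),\tag{7}$$

*each $B_F$ with $F\in\mathcal F$ equals on $U$ a sum of terms $\pm B_{F'}\prod_{i\in S}z_i$, where $F'\in\mathcal F'$ and $|S|\le KH$.*

**Proof.** Put $\kappa=2^{-\lambda/K}$ and $s=(T+H+K+2)/\kappa$. Choose the $g_i$ independently, with $\Pr(g_i\ge j)=\kappa^j$ for $0\le j<K$. Cover $U$ by at most $2^H$ balls of radius $\delta$. For $F\in\mathcal F$, a centre $v$ and $0\le j<K$, set

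$$F_j=\{i\in F:g_i\ge j\},\qquad A_j(v)=\{i\in F_j:\ h_i(v)+3\delta j+2\delta>0\},$$

and let $F_K=\emptyset$. We first show that the $g_i$ can be chosen so that, for all $F$, $v$ and $j$,

$$A_j(v)\cap F_{j+1}=\emptyset\quad\Longrightarrow\quad|A_j(v)|\le s.\tag{8}$$

For $j\le K-2$, condition on $F_j$. This determines $A_j(v)$, whose elements then lie in $F_{j+1}$ independently with probability $\kappa$. So (8) fails with probability at most $e^{-\kappa s}\le2^{-T-H-K}$.

For $j=K-1$, the variable $|F_{K-1}|$ is binomial with mean at most $2^\lambda\kappa^{K-1}=1/\kappa$. Markov's inequality for $2^{|F_{K-1}|}$ gives

$$\Pr(|F_{K-1}|>s)\le2^{-s}e^{1/\kappa}\le2^{-T-H-K}.$$

There are at most $K2^{T+H}$ triples $(F,v,j)$, and $K2^{-K}<1$. We may therefore fix a choice for which (8) always holds.

Fix $F$ and let $G_j=\{i\in F:g_i=j\}$, so that $B_F=\prod_jB_{G_j}$. Apply Lemma 3 to $G_j$ and the list of sets $A_j(v)\cap G_j$, taken over the centres with $|A_j(v)|\le s$. Call the resulting right side of (5) $Q_j$. As a polynomial in the $z_i$, it does not depend on the shifts.

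Now assume (7), and let $u\in U$ lie within $\delta$ of the centre $v$. We use two facts.

- If $i\in G_j$ and $z_i(u)=1$, then $h_i(v)+\delta+(3\delta j+\delta)>0$. Hence $i\in A_j(v)$.
- If $i\in A_j(v)\cap F_{j+1}$, then $h_i(u)+\tau_i\ge h_i(v)-\delta+3\delta(j+1)>0$. Hence $z_i(u)=1$.

Suppose that $B_{G_{j'}}(u)=1$ for all $j'>j$. The second fact and (8) give $|A_j(v)|\le s$. The first fact then shows that (5) applies, so $Q_j(u)=B_{G_j}(u)$.

Consequently, if $B_F(u)=1$, every $Q_j(u)$ equals $1$. If $B_F(u)=0$, then $Q_j(u)=0$ for the largest $j$ with $B_{G_j}(u)=0$. Thus

$$B_F=Q_0Q_1\cdots Q_{K-1}\quad\text{on }U.$$

Multiplying out gives at most $(2^\lambda+1)^{KH}$ terms of the required form, with $|F'|\le2Ks=2^{\lambda'}$. Let $\mathcal F'$ consist of all the sets $F'$ that arise from members of $\mathcal F$. □

**Lemma 5** *Let $K\ge2$ and $r\geq1$ be integers, and let $\rho>0$. For $0\le\ell\le r$ put $\delta_\ell=\rho(3K)^{-\ell}$, and let $H_\ell\ge\max(1,H(U,\delta_\ell))$. Set $T_0=H_0^2$ and $\lambda_0=H_0$. Obtain $(T_\ell,\lambda_\ell)$ from $(T_{\ell-1},\lambda_{\ell-1})$ by (6) with $H=H_\ell$. Then*

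$$k(U,4\rho)\le H_0+K\sum_{\ell=1}^rH_\ell+2^{\lambda_r}.\tag{9}$$

**Proof.** Take the tree of Lemma 2. The indicator of a leaf is a product of at most $H_0$ factors $z_i$ and one function $B_F$. Let $\mathcal F_0$ be the family of these sets $F$.

For $\ell=1,\dots,r$, apply Lemma 4 with $\delta=\delta_\ell$ to the family $\mathcal F_{\ell-1}$ and the tests $h_i+\sum_{1\le n<\ell}3\delta_ng_i^{(n)}$. This gives numbers $g_i^{(\ell)}$ and a family $\mathcal F_\ell$. Finally give $h_i$ the shift $\tau_i=\sum_{\ell=1}^r3\delta_\ell g_i^{(\ell)}$. For every $\ell\ge0$,

$$0\le\sum_{n>\ell}3\delta_ng_i^{(n)}\le\frac{3(K-1)}{3K-1}\,\delta_\ell\le\delta_\ell.$$

So $\tau_i\in[0,\rho]$, and the same functions $z_i$ satisfy the identities of all $r$ stages. Substituting these identities into one another shows that each leaf indicator has, on $U$, order at most the right side of (9).

On the inputs reaching one leaf, a 1-Lipschitz functional is within $4\rho$ of a constant. Lemma 1 completes the proof. □

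**Proof of Theorem 1.** Fix $K$. Since $k(U,\epsilon)$ is monotone in $\epsilon$, we may assume that $\epsilon$ is small in terms of $A$, $p$ and $K$. In Lemma 5 take

$$\rho=\epsilon/4,\qquad H_0=A\rho^{-p},\qquad H_\ell=H_0(3K)^{p\ell},\qquad r=\lceil\log_KH_0\rceil.$$

Put $\bar p=\max(1,p)$, $Z=3^{pr}K^pH_0^{1+\bar p}$ and $Y=Z(\log_2Z)^3$. Since $K^r\le KH_0$, we have

$$H_\ell\le Z,\qquad H_\ell H_0K^{-\ell}\le Z\quad(0\le\ell\le r),\qquad r\le\log_2Z.\tag{10}$$

We claim that for $0\le\ell\le r$,

$$T_\ell\le Z+\ell KZ(K+1+2\log_2Y),\qquad\lambda_\ell\le H_0K^{-\ell}+\frac K{K-1}\log_2Y.$$

Both bounds hold for $\ell=0$. Assume them for $\ell-1$. By (10),

$$H_\ell(\lambda_{\ell-1}+1)\le Z(K+1+2\log_2Y),$$

which gives the first bound. Moreover, $2K(T_{\ell-1}+H_\ell+K+2)=O_K(Z\log^2Z)$, and this is at most $Y$ for small $\epsilon$. So $\lambda_\ell\le\lambda_{\ell-1}/K+\log_2Y$, which gives the second.

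Now (9) yields

$$k(U,\epsilon)\le(1+Kr)Z+2Y^{K/(K-1)},\qquad Z\le(3K)^pH_0^{\,1+\bar p+p\log_K3}.$$

Since $p(1+\bar p)=p^*$, taking $K$ large in terms of $p$ and $\eta$ proves (3). □

We turn to the lower bounds. Fix $k,L\geq1$ and an alphabet $\Omega$ of size $R$. For the words $w\in\Omega^L$, choose tent functions $\phi_w\in C[a,b]$ of height $1$ with disjoint supports.

A *marked set* is a pair $(y,S)$ with $y\in S\subset\Omega$. For a sequence $\omega=((y_1,S_1),\dots,(y_l,S_l))$ of marked sets, with $0\le l\le L$, define the set of words

$$\mathcal T(\omega)=\{y_1\cdots y_{j-1}y:\ 1\le j\le l,\ y\in S_j\}.$$

In the tree of words, this is a path with extra leaves attached. Let $n_\omega(w)$ be the number of prefixes of $w$ that belong to $\mathcal T(\omega)$, and put

$$u_\omega=\frac1L\sum_{w\in\Omega^L}n_\omega(w)\,\phi_w.$$

Then $\|u_\omega\|=l/L$. Each sample of $u_\omega$ depends on at most one of the numbers $n_\omega(w)$.

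When $l=L$, call $y_1\cdots y_L$ the *spine* of $\omega$. If $w$ is the spine, then $n_\omega(w)=L$. If $w$ first differs from the spine at position $j$, then

$$n_\omega(w)=j-1+\mathbf 1[w_j\in S_j].\tag{11}$$

Hence $u_\omega$ is within $1/L$ of its *spine function*, obtained by replacing each $S_j$ by $\{y_j\}$.

Say that a signed measure $\nu$ on sequences of length $L$ *represents zero* if $\sum_\omega\nu(\omega)P(u_\omega)=P(0)$ for every $P$ of order at most $k$. Write $W(\nu)=\{0\}\cup\{u_\omega:\nu(\omega)\ne0\}$. Using the spine functions and $0$ as centres, we get

$$H(W(\nu),1/L)\le\log_2(1+R^L).\tag{12}$$

**Lemma 6** (a) *Let $\alpha$ be a signed measure of total mass $1$ on marked sets, such that*

$$\alpha\{(y,S):J\subset S\}=0\qquad\text{whenever }J\subset\Omega,\ 1\le|J|\le k.\tag{13}$$

*Then $\alpha^{\otimes L}$ represents zero.*

(b) *If $\nu$ represents zero and $\|\nu\|\le e$, then $E_k(\|\cdot\|,W(\nu))\ge1/(1+e)>1/4$.*

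**Proof.** (a) Let $P$ depend on $k$ samples, and let $\omega$ have length $l<L$. Form $\omega'$ by appending $(y,S)$. This adds $\mathbf 1[w_{l+1}\in S]$ to $n_\omega(w)$ if $w$ begins with $y_1\cdots y_l$, and adds nothing otherwise.

So $P(u_{\omega'})$ is a multilinear polynomial in at most $k$ of the indicators $\mathbf 1[y'\in S]$, $y'\in\Omega$. Its coefficients do not depend on $y$, and its constant term is $P(u_\omega)$. By (13), its integral against $\alpha$ is $P(u_\omega)$. Apply this $L$ times.

(b) Taking $P=1$ shows that $\nu$ has total mass $1$. If $P$ has order at most $k$ and error at most $\epsilon$ on $W(\nu)$, then

$$L/L=\sum_\omega\nu(\omega)\|u_\omega\|=\sum_\omega\nu(\omega)\big(\|u_\omega\|-P(u_\omega)\big)+P(0)\le(e+1)\epsilon.\qquad\square$$

The next lemma interpolates at squares, as in Špalek's dual polynomial for OR [11]. It then reduces the support by linear algebra, as in [20].

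**Lemma 7** *Let $R=(8L+1)k^2$. There is a measure $\nu$ that represents zero, with $\|\nu\|\le e$ and $|W(\nu)|\le1+R^L(RL+1)^k$.*

**Proof.** Let $m_0=1$ and $m_i=(8L+1)i^2$ for $1\le i\le k$. Let $\pi_i$ be the uniform distribution on marked sets with $|S|=m_i$. Put

$$\beta_i=\prod_{j\ne i}\frac{m_j}{m_j-m_i},\qquad\alpha=\sum_{i=0}^k\beta_i\pi_i.$$

By Lagrange's formula, $\sum_i\beta_iQ(m_i)=Q(0)$ for every polynomial $Q$ of degree at most $k$. In particular $\sum_i\beta_i=1$. A uniformly random set of size $m$ contains $J$ with probability $\binom m{|J|}/\binom R{|J|}$. For $1\le|J|\le k$, this is a polynomial in $m$ of degree at most $k$ that vanishes at $0$. So (13) holds.

For $i\ge1$,

$$|\beta_i|=\frac1{m_i-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac1{4Li^2}.$$

Hence $\sum_{i\ge1}|\beta_i|\le1/(2L)$ and $\|\alpha\|\le1+1/L$. Thus $\alpha^{\otimes L}$ represents zero and has norm at most $e$.

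Now fix a spine, and consider the part of $\alpha^{\otimes L}$ carried by sequences with that spine. On these sequences, (11) shows that a function of order at most $k$ is a polynomial of degree at most $k$ in the $RL$ indicators $\mathbf 1[y\in S_j]$. There are at most $(RL+1)^k$ monomials of such degree.

Among signed measures on these sequences that give the monomials the same integrals, choose one of least norm and, subject to this, of least support. Its support has at most $(RL+1)^k$ points. Otherwise some nonzero measure on that support would annihilate all the monomials, and adding a suitable multiple of it would remove a point without increasing the norm. Let $\nu$ be the sum of the chosen measures over the $R^L$ spines. □

**Lemma 8** *Let $W=W(\nu)$ and $0<t\le1$. With an absolute constant $C$,*

$$H(\operatorname{conv}W,t)\le C\log\frac{2RL}t\left(\frac{\log_2(1+R^L)}{t^2}+\mathbf 1[tL<2]\,\frac{\log_2|W|}{(tL)^2}\right).\tag{14}$$

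**Proof.** We use Maurey's empirical method, together with the following standard consequence of symmetrization [21, Section 3]. Let $X_1,\dots,X_M$ be independent, identically distributed random functions on a finite set, with values in $[0,1]$. Suppose that the vector $(X_1(w),\dots,X_M(w))$ always takes at most $J$ values as $w$ varies. Then

$$\mathbf E\max_w\Big|\frac1M\sum_iX_i(w)-\mathbf EX_1(w)\Big|\le2\sqrt{2\ln(2J)/M}.\tag{15}$$

Write each $u\in W$ as $u'+u''$, where $u'$ is its spine function and $0\le u''\le1/L$. For $u=0$ take $u'=0$. A point of $\operatorname{conv}W$ has the form $\mathbf Eu'+\mathbf Eu''$ for a random $u\in W$.

Draw $M$ independent copies of $u$. The coefficients of $\phi_w$ in all their parts $u'$ and $u''$ are determined by the longest prefix of $w$ in the union of their sets $\mathcal T(\omega)$. So (15) applies to the coefficients of $u'$, and to those of $Lu''$, with $J=MRL+1$. For $0<\zeta\le1$, its right side is at most $\zeta$ for some $M=O(\zeta^{-2}\log(2RL/\zeta))$.

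Taking $\zeta=t/2$, we approximate $\mathbf Eu'$ within $t/2$ by an average of $M$ functions from a list of $1+R^L$. If $tL<2$, taking $\zeta=tL/2$ approximates $\mathbf Eu''$ within $t/2$ by an average from a list of $|W|$ functions. If $tL\ge2$, we approximate $\mathbf Eu''$ by $0$. Counting the possible averages gives (14). □

**Proof of Theorem 2.** Constants may depend on $p$. For $n\ge1$, let $W_n$ be the set given by Lemma 7 for

$$L_n=\lceil2^{np}/n\rceil,\qquad k_n=\lceil(2^nL_n)^p/n\rceil.$$

Put $U_n=2^{-n}W_n$ and $U=\bigcup_nU_n$. The sets $U_n$ are finite, contain $0$ and shrink to $0$, so $U$ is compact. The alphabet sizes satisfy $\log(R_nL_n+1)=O(n)$. Therefore

$$\log_2(1+R_n^{L_n})=O(2^{np}),\qquad\log_2|W_n|=O((2^nL_n)^p).\tag{16}$$

Let $0<\delta<1$. One ball of radius $\delta$ covers all $U_n$ with $2^{-n}\le\delta$. If $2^{-n}/L_n\le\delta<2^{-n}$, then (12) and the first bound in (16) give $H(U_n,\delta)=O(\delta^{-p})$. If $\delta<2^{-n}/L_n$, the second bound gives the same estimate. At most $\log_2(1/\delta)$ indices fall under these last two cases. Hence $H(U,\delta)=O(\delta^{-p})$.

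Given a small $\epsilon$, choose $n$ with $2^{-n-3}<\epsilon\le2^{-n-2}$. By Lemma 6(b) and scaling, $E_{k_n}(\|\cdot\|,U_n)>2^{-n-2}\geq\epsilon$. Since $k_n\ge2^{np(p+1)}/n^{p+1}$, this proves (4).

Finally let $p\ge2$. For $\delta<2^{-n}$, use (14) with $t=2^n\delta$. We have $t^{-2}\le t^{-p}$, and $(tL_n)^{-2}=O((tL_n)^{-p})$ when $tL_n<2$. With (16) this gives

$$H(\operatorname{conv}U_n,\delta)=O(\delta^{-p}\log(2/\delta))$$

uniformly in $n$. For $\delta\geq2^{-n}$ this entropy is zero.

Because $0\in U_n$, we have $\operatorname{conv}U\subset\sum_n\operatorname{conv}U_n$. The summands with $n>n_0=\lceil\log_2(2/\delta)\rceil$ contribute at most $\delta/2$ in norm. Covering each of the others with balls of radius $\delta/(2n_0)$ gives the stated entropy bound. □

**Proof of Theorem 3.** For (a), apply Lemma 5 with $r=1$, $\rho=3K\delta$ and $H_0=H_1=H$.

For (b), take $L=48K$ and $k=\lfloor2^{(H-1)/(2L)}/\sqrt{8L+1}\rfloor$. Let $U=L\delta\,W(\nu)$, with $\nu$ from Lemma 7. Then $R^L\le2^{H-1}$, so (12) gives $H(U,\delta)\le H$. By Lemma 6(b), $E_k(\|\cdot\|,U)>L\delta/4=12K\delta$. □

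**Proof of Theorem 4.** (a) By Lemma 2, $f$ is a uniform limit of multilinear polynomials in threshold functions $z_i$. Let $S$ index more than $d$ of these functions. Some pattern $\zeta\in\{0,1\}^S$ does not occur on $U$. Otherwise the sample points would be distinct, and a small change of the thresholds would show that they are $\gamma$-shattered for some $\gamma>0$.

Hence $\prod_{i\in S}(z_i-1+\zeta_i)=0$ on $U$. This expresses $\prod_{i\in S}z_i$ by monomials of lower degree. Repeating reduces each polynomial to degree at most $d$, and Lemma 1 applies.

(b) We need a version of Lemma 7 in which the shattering dimension does not grow with $L$. Let $q$ be a prime, and let $\Omega$ be the set of one-dimensional subspaces of $\mathbf F_q^{k+1}$. Identify each subspace with the set of elements of $\Omega$ that it contains. For $1\le j\le k+1$, let $\pi_j$ be uniform on the marked sets $(y,S)$ in which $S$ is a subspace of dimension $j$.

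If $J\subset\Omega$ spans a subspace of dimension $r$, where $1\le r\le k$, then

$$\pi_j\{J\subset S\}=\prod_{i=0}^{r-1}\frac{q^j-q^i}{q^{k+1}-q^i}.$$

This is a polynomial of degree $r$ in $q^j$ that vanishes at $1$. By Lagrange's formula, $\alpha=\sum_j\beta_j\pi_j$ has mass $1$ and satisfies (13) if

$$\beta_j=\prod_{1\le i\le k+1,\ i\ne j}\frac{q^i-1}{q^i-q^j}.$$

As $q\to\infty$, we have $\beta_1\to1$ and $\beta_j\to0$ for $j\geq2$. Given $L$, choose $q$ so that $\Delta=\alpha-\pi_1$ has norm at most $1/L$. The mark is uniformly distributed under every $\pi_j$, so $\sum_S\Delta(y,S)=0$ for each $y$.

Expand $\alpha^{\otimes L}=(\pi_1+\Delta)^{\otimes L}$. For a fixed spine, (11) shows that a function of $k$ samples depends on at most $k$ of the sets $S_j$. Hence every term with more than $k$ factors $\Delta$ annihilates that function. Let $\nu$ be the sum of the other terms. It represents zero, and $\|\nu\|\le(1+1/L)^L\le e$. So $U=W(\nu)$ satisfies $E_k(\|\cdot\|,U)>1/4$.

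It remains to bound $\mathrm{fat}_\gamma(U)$. For $1\le j\le L$, we have $n_\omega(w)\ge j$ exactly when $w_1\cdots w_j\in\mathcal T(\omega)$. Thus $d$ shattered points give $d$ words on which the sets $\mathcal T(\omega)$, together with the empty set, cut out every subset.

On the support of $\nu$, at most $k$ of the sets $S_j$ are not singletons. So $\mathcal T(\omega)$ is the union of one path from the root and at most $k$ sets of the form $\{w'y:y\in S\}$, with $w'$ a word and $S$ a subspace. Paths from the root have VC dimension at most $1$. Sets of the second kind have VC dimension at most $k+1$, because a shattered set must consist of linearly independent children of one word.

By Sauer's lemma [22], a family of VC dimension at most $v$ cuts out at most $(d+1)^v$ subsets of $d$ points. Hence

$$2^d\le(d+1)^{1+k(k+1)}.$$

So $d\le d_k$, where $d_k$ depends only on $k$. Choose $L$ with $D(1/L)\ge d_k$. This settles all $\gamma\le1/L$.

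If $\gamma>1/L$, replacing each nonzero input by its spine function preserves shattering with a positive margin. Spine functions correspond to paths, so $\mathrm{fat}_\gamma(U)\le1\le D(\gamma)$. □

## 3 Application to Dynamical Systems

As in [1], we regard the output of a system $G$ at a fixed time $t_0\in[a,b]$ as a functional of the input. Assume that

$$|(Gu)(t_0)-(Gv)(t_0)|\le\Lambda\|u-v\|\qquad(u,v\in U).\tag{17}$$

The duality in Lemma 1 gives our results a second meaning. They measure how well the joint distributions of a random input at $k$ times determine the mean output.

**Theorem 5** *Let $p\ge1$, let $H(U,\delta)=O(\delta^{-p})$, and let $\eta>0$. There is a constant $C=C(U,p,\eta)$ such that the following hold for every $k\geq1$ and every $G$ satisfying (17), with $\epsilon_k=C\Lambda k^{-1/(p(p+1))+\eta}$.*

(a) *Networks of fan-in at most $k$ approximate the output with $E_k((G\,\cdot)(t_0),U)\le\epsilon_k$.*

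(b) *If two random inputs with values in $U$ have the same joint distribution at every $k$ times, their mean outputs at $t_0$ differ by at most $2\epsilon_k$.*

*In neither statement can $1/(p(p+1))$ be replaced by a larger number for all such $U$ and $G$.*

**Proof.** Part (a) is Theorem 1 solved for $\epsilon$. For (b), apply Lemma 1 to half the difference of the two laws.

For sharpness, take the set $U$ of Theorem 2, the time $t_0=b$, and the peak detector $(Gu)(t)=\max_{a\le x\le t}|u(x)|$. Its output at $t_0$ is $\|u\|$, so (4) shows that the exponent in (a) is optimal. An extremal measure in Lemma 1 has total mass zero. Its positive and negative parts, once normalized, are probability laws with equal $k$-point marginals. Their mean outputs differ by at least $2E_k(\|\cdot\|,U)$, so the exponent in (b) is optimal too. □

**Example 1:** Consider the equation $s'=g(s,u,x)$, $s(a)=s_0$, of [1, Example 1], with $g$ continuous and $c$-Lipschitz in each of its first two variables. Gronwall's inequality gives (17) with $\Lambda=e^{c(t_0-a)}-1$. So Theorem 5(a) and (b) apply on every input set of polynomial entropy, however irregular its members are. We do not claim that the exponent is optimal for this special class of systems.

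**Example 2:** Let $\psi$ be a tent function centred at $0$, and let $U=\{\psi(\cdot-t):a\le t\le b\}$ describe a pulse with unknown arrival time. The number of samples needed to locate the pulse grows without bound as $\psi$ becomes narrower.

However, each condition $\psi(x_i-t)>t_i$ defines an interval of arrival times, and $d$ intervals divide the line into at most $2d+1$ pieces. Shattering therefore requires $2^d\le2d+1$, that is, $d\le2$. By Theorem 4(a), neurons that read two samples suffice for every output that depends continuously on the pulse.

## 4 Conclusion

The networks of Chen and Chen can be made sparse on every compact set of polynomial entropy. For entropy $O(\epsilon^{-p})$ with $p\ge1$, the worst-case fan-in for 1-Lipschitz functionals is $\epsilon^{-p(p+1)+o(1)}$. The fat-shattering dimension cannot replace entropy in such a statement.

Three questions remain open: the exact exponent for $p<1$, the exponent for convex sets when $p\le2$, and the number of neurons needed at the smallest possible fan-in.
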